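# Robust Fusion for Cluster Analysis: The Minimax Rate with Many Subsamples and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n=ml$ is split into $m$ subsamples, each subsample is summarized once in $B$ bits, and a clustering is computed from the summaries. We study this scheme for $k$-means and impartial trimmed $k$-means, over all distributions on a cube of $\mathbb R^d$, with $d$, $k\ge2$ and the trimming level fixed. When $mB\ge l$ and $B\ge C\log^2n$, we prove that the minimax excess risk is, up to logarithmic factors,
$$n^{-1/2}+l^{-3/(2d)}(mB)^{-1/2}.$$
Dimension three is therefore critical. If $d\le3$ and $m\ge l$, summaries of $O(\log^2n)$ bits give the rate of the whole sample. If $d\ge4$ and $m\ge l^{3/d}$, this rate requires, and is attained with, $l^{1-3/d}$ bits per subsample. Both statements are up to logarithmic factors. For $mB<l$ we prove a lower bound but do not match it.

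## 1 Introduction

When a data set is too large to be processed in one piece, a common remedy is to split it, summarize each piece, and combine the summaries. Aaron et al. (2018) studied robust versions of this scheme, called robust fusion methods (RFM). For clustering, they run the impartial trimmed $k$-means (ITkM) of Cuesta-Albertos et al. (1997) on each of $m$ subsamples of size $l$, and then again on the $mk$ resulting centres. In their simulations the outcome is close to that of ITkM on the whole sample, and it deteriorates as $m$ grows. We ask how much of such a loss is unavoidable when each subsample sends one short summary.

With all $n=ml$ observations available, the excess risk of $k$-means on a bounded set is of order $n^{-1/2}$ (Bartlett et al., 1998; Biau et al., 2008). See Brécheteau et al. (2021) for the trimmed criterion. Ways of combining local solutions are studied by Guha et al. (2003), del Barrio et al. (2019), Dennis et al. (2021) and Cholaquidis et al. (2024). Summaries based on sampling (Balcan et al., 2013) or on discrepancy (Matoušek, 1996; Huang and Yi, 2017) work for any split, and so do not exploit the common distribution of the subsamples.

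The closest work is that of Sharifnassab et al. (2024). For general nonconvex Lipschitz losses with a $p$-dimensional parameter, they obtain the one-round rate $\max\{n^{-1/2},l^{-1/2}(mB)^{-1/p}\}$, up to logarithms and for large $n$. For $k$-means, where $p=kd$, we find a different rate, whose exponents do not involve $k$.

A toy example shows what can go wrong when only centres are fused. Take the uniform law on the unit circle, $k=2$ and no trimming. The optimal pairs of centres are the antipodal pairs at radius $2/\pi$. As $l$ and $m$ grow, the local centres spread uniformly over the circle of radius $2/\pi$, so the second step returns a pair at radius $(2/\pi)^2$. The excess risk tends to $(2/\pi-4/\pi^2)^2>0$. Each subsample solves the problem almost perfectly, yet their fusion is inconsistent. To benefit from many subsamples, a method must be able to compare many nearly optimal clusterings.

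Theorem 1 gives the cost of this comparison when $mB\ge l$ and $B\ge C\log^2n$. Informally, the $k$-means loss has a kink along the boundaries between clusters. At spatial scale $h$ the kink carries variance of order $h^3$, while the summaries have to cover $h^{-d}$ cells. The product $h^{3-d}$ stays bounded exactly when $d\le3$.

Section 2 sets up the problem and states the results. Section 3 introduces a fusion method and proves the upper bound, and Section 4 proves the lower bound. The last section contains some remarks.

## 2 A general setup for fusion in clustering

Fix $d\ge1$, $k\ge2$ and $0\le\alpha<1$, and let $\Omega=[0,1]^d$. The letter $C$ denotes positive constants that depend only on $(d,k,\alpha)$ and may change from line to line.

### 2.1 Impartial trimmed $k$-means

For a codebook $\mathbf c=(c_1,\dots,c_k)\in(\mathbb R^d)^k$, let $\operatorname{dist}(x,\mathbf c)=\min_i|x-c_i|$. For a compactly supported law $Q$, put
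$$R(\mathbf c,Q)=\min\Big\{\int\tau(x)\operatorname{dist}^2(x,\mathbf c)\,dQ:\ 0\le\tau\le1,\ \int\tau\,dQ=1-\alpha\Big\}.$$
This is the ITkM criterion multiplied by $1-\alpha$. For $\alpha=0$ it is the $k$-means criterion. The excess risk is
$$\operatorname{ex}(\mathbf c,Q)=R(\mathbf c,Q)-\inf_{\mathbf c'}R(\mathbf c',Q).$$

We will use the dual form
$$R(\mathbf c,Q)=\max_{t\ge0}L(\mathbf c,t,Q),\qquad L(\mathbf c,t,Q)=\int\min\{\operatorname{dist}^2(x,\mathbf c),t\}\,dQ-\alpha t, \tag{1}$$
where the maximum is attained at a $(1-\alpha)$-quantile of $\operatorname{dist}^2(x,\mathbf c)$. If $Q$ is carried by $\Omega$, some optimal codebook lies in $\Omega^k$. For $\mathbf c\in\Omega^k$ it then suffices to take $t\in[0,d]$.

### 2.2 The minimax excess risk

Let $X_1,\dots,X_n$ be iid with law $P$, split into $m$ subsamples of size $l$, where $n=ml\ge2$.

**Definition 1.** A *one-round method with $B$ bits* uses a shared random seed, independent of the data. Subsample $j$ sends a message $Z_j$, which is a function of its observations and the seed and takes at most $2^B$ values. The output $\hat{\mathbf c}$ is a function of $Z_1,\dots,Z_m$ and the seed.

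Let $\mathcal E(m,l,B)$ be the infimum, over these methods, of $\sup_P\mathbb E\operatorname{ex}(\hat{\mathbf c},P)$. The supremum is over all laws on $\Omega$. Write
$$M=mB,\qquad \gamma=\min\{1,3/d\}.$$

**Theorem 1.** *There is a constant $C$ with the following properties.*

*(a) For every $B\ge1$,*
$$\mathcal E(m,l,B)\ge\frac1C\left(\frac1{\sqrt n}+\frac{\min(l,M)^{-3/(2d)}}{\sqrt{\max(l,M)}\,\log n}\right).$$

*(b) If $B\ge C\log^2n$, then*
$$\mathcal E(m,l,B)\le C\log^5n\left(\frac1{\sqrt n}+\frac{\min(l,M)^{-\gamma/2}}{\sqrt M}\right).$$

*In particular, if $M\ge l$ and $B\ge C\log^2n$, then $\mathcal E(m,l,B)$ equals $n^{-1/2}+l^{-3/(2d)}M^{-1/2}$ up to logarithmic factors.*

For the last assertion, note that when $d\le3$ and $M\ge l$, the second terms in both brackets are at most of order $n^{-1/2}$.

**Corollary 1.** *Suppose that $m\ge l^\gamma$.*

*(i) Summaries of $\lceil Cl^{1-\gamma}\log^2n\rceil$ bits suffice for a worst-case excess risk at most $Cn^{-1/2}\log^5n$.*

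*(ii) If $d\ge4$ and $A\ge1$, every method with worst-case excess risk at most $An^{-1/2}$ has*
$$B\ge C^{-1}l^{1-3/d}(A\log n)^{-2d/3}.$$

*Proof.* In (i) we have $M\ge l$ and $l^\gamma M\ge n$, so (b) applies. For (ii) we use (a). If $M\ge l$, it gives $B\ge l^{1-3/d}/(CA^2\log^2n)$. If $M<l$, it gives $M^{3/d}\ge m/(CA^2\log^2n)$, and $m^{d/3-1}\ge l^{1-3/d}$. ∎

**Corollary 2.** *Consider laws on the unit ball of an infinite-dimensional Hilbert space. For every $\epsilon>0$, each one-round method has worst-case excess risk at least*
$$c_\epsilon\max(l,M)^{-1/2-\epsilon}/\log n,$$
*where $c_\epsilon>0$ depends only on $(\epsilon,k,\alpha)$. This holds even if the law is known to lie in a given subspace of dimension $\lceil3/(2\epsilon)\rceil$.*

*Proof.* Place a rescaled cube in that subspace and apply (a). Projecting the centres onto the subspace cannot increase the risk. ∎

**Remark 1.** Suppose each subsample sends $k$ centres with $O(\log n)$ bits per coordinate. If $d\ge4$ and $m=l$, the worst-case excess risk is at least $n^{-1/4-3/(4d)}$ up to logarithms. This holds whatever rules are used to compute and fuse the centres.

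## 3 Fusion through a tree of summaries

The method estimates the whole-sample criterion from a few nodes of a dyadic tree. The summary of a node is the "clustering feature" of Zhang et al. (1996). The division of work across scales is in the spirit of Sharifnassab et al. (2024). The fusion formula is a difference estimator from survey sampling (Särndal et al., 1992).

### 3.1 The algorithm

Let $S=\lceil\log_2n\rceil$. Round each observation to the grid $2^{-S}\mathbb Z^d\cap[0,1)^d$. By (1), this changes the risks of codebooks in $\Omega^k$ by at most $C/n$. We may therefore assume that $P$ is carried by the grid.

The *nodes* are the half-open dyadic cubes of sides $1,\frac12,\dots,2^{-S}$. Those of side greater than $2^{-S}$ are *internal*. Let $A_j$ be subsample $j$, let $A_{jq}$ be its part in the node $q$, and let $N_{jq}=|A_{jq}|$.

The *summary* of a multiset $A$ is $(|A|,\sum_Ax,\sum_A|x|^2)$. The *record* of an internal node consists of its address and the summaries of its $2^d$ children. A record takes $O(\log n)$ bits.

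For $\mathbf c\in\Omega^k$ and $t\in[0,d]$, introduce the labels $0,\dots,k$ and the functions
$$\varphi_0(x)=t,\qquad\varphi_i(x)=|x-c_i|^2\quad(1\le i\le k),\qquad f=\min_{0\le i\le k}\varphi_i.$$
All of them are $C$-Lipschitz on $\Omega$. Define
$$F(A)=\min_{0\le i\le k}\sum_{x\in A}\varphi_i(x),\qquad T_{jq}=F(A_{jq})-\sum_{q'\text{ child of }q}F(A_{jq'})\ge0.$$
The record of $q$ determines $T_{jq}$ for every $(\mathbf c,t)$. A leaf contains only one grid point, so telescoping gives
$$\sum_{x\in A_j}f(x)=F(A_j)-\sum_{q\text{ internal}}T_{jq}. \tag{2}$$

For sufficiently large constants $C_0$ and $C_1$, put
$$\Lambda=C_0\log n,\qquad K=\Big\lfloor\frac B{C_1\log^2n}\Big\rfloor,\qquad\lambda=\min(l,mK),\qquad\nu=\frac{\Lambda l}\lambda.$$
Let $\mathcal N$ be the set of $(\mathbf c,t)\in\Omega^k\times[0,d]$ whose coordinates are multiples of $1/n$.

| Table 1. One-round fusion for trimmed $k$-means |
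|---|
| 1) For each internal node $q$, the seed draws an independent uniform index $j(q)\in\{1,\dots,m\}$. Call $q$ *anchored* if $N_{j(q)q}\ge\nu$. |
| 2) Subsample $j$ draws independent Bernoulli variables $\zeta_{jq}$ with means $\pi_{jq}=\min(1,KN_{jq}/l)$. |
| 3) It sends the summary of $A_j$. It also sends the record of $q$, together with $\zeta_{jq}$, if $\zeta_{jq}=1$ or if $q$ is anchored and $j=j(q)$. |
| 4) Set $b_q=T_{j(q)q}$ for anchored nodes and $b_q=0$ otherwise. Compute $\hat L$ by (3). |
| 5) Return a codebook $\hat{\mathbf c}$ minimizing $\max_t\hat L(\mathbf c,t)$ over $\mathcal N$. |

The fused criterion is
$$\hat L(\mathbf c,t)=\frac1n\sum_jF(A_j)-\frac1n\sum_{q\text{ internal}}\Big[mb_q+\sum_{j:\,\zeta_{jq}=1}\frac{T_{jq}-b_q}{\pi_{jq}}\Big]-\alpha t. \tag{3}$$

Given the data, the number of records sent by one subsample is bounded by a sum of independent Bernoulli variables. The mean of this sum is at most $KS+Sl/(\nu m)\le2KS$. By Chernoff's inequality, it exceeds $12KS$ with probability at most $2^{-12KS}\le n^{-12}$. In that case the subsample sends a failure symbol and the output is an arbitrary element of $\Omega^k$. For $C_1$ large, every message thus fits in $B$ bits.

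### 3.2 Good codebooks have thin boundaries

The boundaries between the cells of an optimal $k$-means codebook have probability zero (Graf and Luschgy, 2000). Quantitative bounds on the mass near them are often assumed, as in Levrard (2015). The following lemma provides the bound that we need for every distribution, with trimming allowed.

For a law $Q$ and a dyadic cube $q$, define
$$W_q=\min_{0\le i\le k}\int_q(\varphi_i-f)\,dQ.$$
This is the cost of giving one label to all of $q$.

**Lemma 1.** *Let $Q$ be a law on $[0,1)^d$, and let $\mathbf c\in\Omega^k$, $t\in[0,d]$ and $\lambda\ge1$. Put*
$$\Delta=\operatorname{ex}(\mathbf c,Q)+R(\mathbf c,Q)-L(\mathbf c,t,Q).$$
*For every dyadic side $h\le1$,*
$$\sum_{q\text{ of side }h}h\min(W_q,h/\lambda)\le C(\lambda^{-\gamma}+\Delta). \tag{4}$$

*Proof.* If $W_q>0$, no label attains $f$ throughout $q$. The closure of $q$ then meets one of at most $C$ hyperplanes or spheres $\{\varphi_i=\varphi_{i'}\}$. These are boundaries of convex sets. Hence, in any cube of side $O(\rho)$ with $\rho\ge h$,
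$$\#\{q:W_q>0\}\le C(\rho/h)^{d-1}. \tag{5}$$
The left side of (4) is therefore at most $Ch^{3-d}/\lambda$. Put $h_0=\lambda^{-1/d}$. This proves (4) if $d\le3$ or $h\ge h_0$. From now on, $d>3$ and $h<h_0$.

*Step 1: translating the codebook.* Let $t_0$ be a $(1-\alpha)$-quantile of $\operatorname{dist}^2(x,\mathbf c)$. An optimal trimming and assignment give a decomposition $Q=Q_0+\dots+Q_k$ in which:

- $Q_0$ has mass $\alpha$ and is carried by $\{\operatorname{dist}^2(x,\mathbf c)\ge t_0\}$;
- for $i\ge1$, $Q_i$ is carried by $\{\varphi_i=\operatorname{dist}^2(x,\mathbf c)\le t_0\}$.

For $v\in\mathbb R^d$ and $s\ge0$, put $\varphi_0^{v,s}=s$ and $\varphi_i^{v,s}(x)=|x+v-c_i|^2$ for $i\ge1$. Let $f^{v,s}$ be their minimum, and let
$$\Gamma(v,s)=\sum_{i=0}^k\int(\varphi_i^{v,s}-f^{v,s})\,dQ_i.$$
With $z=\sum_{i\ge1}\int(x-c_i)\,dQ_i$, expanding the squares gives
$$L(\mathbf c-v,s,Q)=R(\mathbf c,Q)+2\langle v,z\rangle+(1-\alpha)|v|^2-\Gamma(v,s). \tag{6}$$
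In particular, $\Gamma(0,t)\le\Delta$.

Let $H=C_2h_0$, with $C_2$ to be chosen. For each coordinate $a$, take $v_a=\pm He_a$ with $\langle v_a,z\rangle\le0$, and let $s_a$ maximize $L(\mathbf c-v_a,\cdot,Q)$. The translated codebook cannot beat the optimum, so (6) yields
$$\Gamma_a:=\Gamma(v_a,s_a)\le\Delta+H^2. \tag{7}$$

*Step 2: reducing to pairs of labels.* Write $p_{qi}=Q_i(q)$, and let $G_q$ be the contribution of $q$ to $\Gamma(0,t)$. Put $\kappa_{ii'}=|c_i-c_{i'}|$ if $i,i'\ge1$, and $\kappa_{ii'}=1$ if one of the labels is $0$.

Suppose $p_{qi}$ and $p_{qi'}$ are both positive. The function $u=\varphi_i^{0,t_0}-\varphi_{i'}^{0,t_0}$ is nonpositive $Q_i$-a.e. and nonnegative $Q_{i'}$-a.e. It therefore vanishes somewhere in $q$, and
$$|u|\le C_3h\kappa_{ii'}\quad\text{on }q, \tag{8}$$
where $C_3$ depends only on $d$.

Let $i^*$ maximize $p_{qi}$. We claim that, for $i\ne i^*$,
$$\int_q(\varphi_{i^*}-f)\,dQ_i\le G_q+Ch\kappa_{ii^*}p_{qi}.$$
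If $i,i^*\ge1$, this follows from (8). Otherwise, use that $\varphi_{i^*}-f$ oscillates by at most $Ch$ on $q$. Its $Q_{i^*}$-average there is at most $G_q/p_{qi^*}$, and $p_{qi}\le p_{qi^*}$. Summing over the labels gives
$$W_q\le(k+1)G_q+Ch\sum_{i<i'}\kappa_{ii'}\min(p_{qi},p_{qi'}). \tag{9}$$

*Step 3: bounding each pair.* Let $u_a=\varphi_i^{v_a,s_a}-\varphi_{i'}^{v_a,s_a}$, and consider a cube where both labels have positive mass. If $|u_a|\ge h\kappa_{ii'}$ throughout $q$, then one of the two labels is suboptimal by that amount on all of $q$. The contribution of $q$ to $\Gamma_a$ is then at least $h\kappa_{ii'}\min(p_{qi},p_{qi'})$.

If $i,i'\ge1$, then $u_a-u=2\langle v_a,c_{i'}-c_i\rangle$. For some $a$ its modulus is at least $2H\kappa_{ii'}/\sqrt d$. By (8), the required inequality holds when $C_2$ is large.

If $i\ge1$ and $i'=0$, then
$$u_a-u=2\langle v_a,x-c_i\rangle+H^2-s_a+t_0=\pm2H\big(x_a-y_a^{(i)}\big)$$
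for a point $y^{(i)}\in\mathbb R^d$ that does not depend on $q$. Put $\rho=h/h_0\ge h$. Call $q$ *exceptional* if its sup-norm distance from one of $y^{(1)},\dots,y^{(k)}$ is less than $\rho$. If $q$ is not exceptional, some $a$ satisfies $|u_a|\ge2H\rho-C_3h\ge h$ on $q$, again for $C_2$ large.

By (7) and (9), the non-exceptional cubes satisfy $\sum W_q\le C(\Delta+h_0^2)$. They contribute at most $C(\Delta+h_0^3)$ to (4). By (5), the exceptional cubes contribute at most $Ch_0^{1-d}h^2/\lambda\le Ch_0^3$. Since $h_0^3=\lambda^{-\gamma}$, the lemma follows. ∎

### 3.3 Efficiency of the fusion

*Proof of Theorem 1(b).* Let $P_n$ be the empirical law of the whole sample. In this proof, $W_q$ and $\Delta$ refer to $Q=P_n$.

*Step 1: the subsamples are alike.* For an internal node $q$ with corner $x_q$ and side $h$, consider the $d+2$ functions
$$1,\qquad(x-x_q)_a/h\quad(1\le a\le d),\qquad|x-x_q|^2/h^2. \tag{10}$$
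Apply Bernstein's inequality and a union bound over polynomially many cases. With probability at least $1-1/n$, for every $j$, every child $q'$ of every such $q$, and every $g$ in (10),
$$\Big|\sum_{x\in A_{jq'}}g(x)-l\int_{q'}g\,dP\Big|\le C\big(\sqrt{lP(q)\log n}+\log n\big). \tag{11}$$
We condition on data satisfying (11). For $C_0$ large, it follows that:

- if $q$ is anchored, then $lP(q)\ge\nu/2$ and $lP(q)/2\le N_{jq}\le2lP(q)$ for all $j$;
- if $q$ is not anchored, then $N_{jq}\le4\nu$ for all $j$.

In particular, $b_q=0$ whenever some $N_{jq}$ is zero. Fix $(\mathbf c,t)$ and write $D_{jq}=T_{jq}-b_q$. By (2) and (3),
$$\hat L(\mathbf c,t)-L(\mathbf c,t,P_n)=-\frac1n\sum_{j,q:\,N_{jq}\ge1}\Big(\frac{\zeta_{jq}}{\pi_{jq}}-1\Big)D_{jq}. \tag{12}$$

*Step 2: one node.* Let $i^\circ$ be a label attaining $f$ at some point of $q$, so that $\varphi_{i^\circ}-f\le Ch$ on $q$. Suppose that a label $i$ attains $F(A)$ for a nonempty $A\subset q$. Comparison with $i^\circ$ shows that $\varphi_i-f\le Ch$ at some point of $A$, and hence, with a larger constant, throughout $q$. Let $J_q$ be the set of labels satisfying this last bound. For $A\subset q$,
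$$F(A)=\sum_A\varphi_{i^\circ}+\min_{i\in J_q}\sum_A(\varphi_i-\varphi_{i^\circ}).$$

The first term cancels in $T_{jq}$. For $i\in J_q$, the function $\varphi_i-\varphi_{i^\circ}$ is a combination of the functions (10) with coefficients bounded by $Ch$. Thus $T_{jq}$ is a $Ch$-Lipschitz function of the sums in (11). For anchored nodes this gives
$$D_{jq}^2\le Ch^2\Lambda N_{jq}. \tag{13}$$

Next choose $i_q\in J_q$ attaining $W_q$, and put $w_{jq}=\sum_{A_{jq}}(\varphi_{i_q}-f)$. Then
$$0\le T_{jq}\le w_{jq}\le ChN_{jq},\qquad\sum_jw_{jq}=nW_q. \tag{14}$$
For a node that is not anchored, use (14) and $N_{jq}\le4\nu$. For an anchored node, use (13), (14), the comparability of the $N_{jq}$, and $\Lambda\le\nu$. In both cases we obtain $|D_{jq}|\le CN_{jq}$ and
$$\frac{D_{jq}^2}{N_{jq}}\le Ch\big[\min(w_{jq},h\nu)+\min(w_{j(q)q},h\nu)\big]. \tag{15}$$

*Step 3: all nodes.* Write $h_q$ for the side of $q$. By (14) and Lemma 1, applied at each of the $S$ levels,
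$$\frac1m\sum_{j,q}h_q\min(w_{jq},h_q\nu)\le l\Lambda\sum_qh_q\min(W_q,h_q/\lambda)\le Cl\Lambda^2(\lambda^{-\gamma}+\Delta). \tag{16}$$

The left side of (16) is also the mean, over the choice of the $j(q)$, of $\sum_qh_q\min(w_{j(q)q},h_q\nu)$. The terms of this sum are independent and lie in $[0,\nu]$. With probability at least $1-e^{-\Lambda}$, the sum is therefore at most twice its mean plus $C\nu\Lambda$. Note that $\nu\Lambda\le l\Lambda^2\lambda^{-\gamma}$.

Now condition also on the $j(q)$. The summands in (12) are independent and centred, and those with $\pi_{jq}=1$ vanish. After division by $n$, each is bounded by $C/(mK)$. By (15) and (16), the variance of (12) is at most
$$\frac l{Kn^2}\sum_{j,q:\,N_{jq}\ge1}\frac{D_{jq}^2}{N_{jq}}\le\frac{C\Lambda^2(\lambda^{-\gamma}+\Delta)}{mK}.$$

Put $\delta=(\lambda^\gamma mK)^{-1/2}$, so that $\delta\ge1/(mK)$. Apply Bernstein's inequality and a union bound over $\mathcal N$, with $C_0$ large. With probability at least $1-C/n$, for all $(\mathbf c,t)\in\mathcal N$,
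$$|\hat L(\mathbf c,t)-L(\mathbf c,t,P_n)|\le C\Lambda^{3/2}\sqrt{\frac{\lambda^{-\gamma}+\Delta}{mK}}+\frac{C\Lambda}{mK}\le\frac\Delta4+C\Lambda^3\delta. \tag{17}$$

*Step 4: the fused codebook.* Let $R^*=\inf_{\mathbf c}R(\mathbf c,P_n)$ and $\epsilon=\Lambda^3\delta+1/n$. Choose a codebook $\mathbf c^*$ of the grid with $\operatorname{ex}(\mathbf c^*,P_n)\le C/n$. Since $L\le R$, (17) gives
$$\max_t\hat L(\mathbf c^*,t)\le R^*+C\epsilon.$$
For $\hat{\mathbf c}$, apply (17) at a grid value of $t$ within $1/n$ of the maximizer in (1). This gives
$$\max_t\hat L(\hat{\mathbf c},t)\ge R^*+\tfrac34\operatorname{ex}(\hat{\mathbf c},P_n)-C\epsilon.$$
Therefore $\operatorname{ex}(\hat{\mathbf c},P_n)\le C\epsilon$.

By Hoeffding's inequality on $\mathcal N$ and Lipschitz continuity, with probability at least $1-1/n$,
$$\sup_{\Omega^k\times[0,d]}|L(\cdot,\cdot,P_n)-L(\cdot,\cdot,P)|\le C\sqrt{\log n/n}.$$
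On the excluded events the excess risk is at most $d$. Finally, $mK\ge M/(C\log^2n)$ and $\lambda\ge\min(l,M)/(C\log^2n)$, which gives (b). ∎

## 4 The limits of fusion

We construct a law with a $d$-dimensional family of optimal clusterings, and then make one of them slightly better than the rest. Finding it is a geometric version of the hide-and-seek problems of Shamir (2014).

We first take two centres and no trimming, and write $R_2$ for the risk. Write the centres as $z\pm s\omega$, with $|\omega|=1$ and $s\ge0$, and put $b=\langle z,\omega\rangle$. If $Q$ has mean zero and second moment $\sigma^2$, then
$$R_2=\sigma^2+|z|^2+s^2-2sA_Q(\omega,b),\qquad A_Q(\omega,b)=\int|\langle x,\omega\rangle-b|\,dQ.$$
Consequently,
$$R_2\ge\sigma^2-\Psi_Q(\omega,b),\qquad\Psi_Q(\omega,b)=A_Q(\omega,b)^2-b^2, \tag{18}$$
with equality when $z=b\omega$ and $s=A_Q(\omega,b)$.

### 4.1 A law with many optimal clusterings

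**Lemma 2.** *There is a compactly supported, rotation invariant law $P_0$ that dominates a positive multiple of Lebesgue measure on the unit ball, and for which $A(b):=A_{P_0}(\omega,b)$ satisfies*
$$A(b)\le\sqrt{2+b^2}\quad\text{for all }b,\qquad\text{with equality for }|b|\le1.$$

*Proof.* Let $X$ have density proportional to $(2+|x|^2)^{-(d+2)/2}$. Its marginals have the Student density $(2+s^2)^{-3/2}$ (see Jones, 2002). Thus $A_\infty(b):=\mathbb E|X_1-b|=\sqrt{2+b^2}$, since both sides have the same second derivative and the same asymptotes.

For $r\ge3$, let $X^r=X\min(1,r/|X|)$, and let $A_r$ be the corresponding function. If $U$ is uniform on the sphere, $\mathbb E|sU_1-b|$ is even and convex in $s$. Hence $A_r\le A_\infty$. The function $a(y)=\mathbb E|U_1-y|$ is smooth on $(-1,1)$, and
$$A_\infty(b)-A_r(b)=\mathbb E\big[|X|a(b/|X|)-ra(b/r);\ |X|>r\big].$$
Since $\mathbb E|X|<\infty$, this difference tends to zero with all its derivatives on $[-2,2]$ as $r\to\infty$.

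Choose a smooth even function $0\le\eta\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $e_r=\eta(A_\infty-A_r)$. The Fourier transform $\Phi$ of $e_r''/2$ is even and entire, with $|\Phi(y)|\le Ce^{2|\operatorname{Im}y|}$.

Let $\varrho_r$ be the radial function on $\mathbb R^d$ with Fourier transform $\Phi(|\xi|)$. This transform has the entire extension $\Phi(\sqrt{\zeta\cdot\zeta})$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem, $\varrho_r$ is supported in the ball of radius $2$. Fourier inversion gives $\|\varrho_r\|_\infty\le C\|e_r\|_{C^{d+3}}\to0$.

The marginal of $\varrho_r$ is $e_r''/2$. Hence $\int\varrho_r=0$ and $\int|x_1-b|\varrho_r(x)\,dx=e_r(b)$. For a large fixed $r$, the measure $P_0=\operatorname{law}(X^r)+\varrho_r\,dx$ is thus a probability with density bounded below on the ball of radius $2$. It has $A=A_r+\eta(A_\infty-A_r)$, as required. ∎

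By (18), every hyperplane that meets the unit ball separates two optimal clusters for $P_0$.

### 4.2 Hiding a best hyperplane

Write $x=(x_1,x')$, and fix a smooth probability density $w$ supported in $\{|x'|<1/2\}$. If $d=1$, the variable $x'$ is omitted. Let $Y$ have density $2\cdot\mathbf 1_{(0,1/2)}(x_1)w(x')$, and let $\xi$ be an independent uniform sign. By Lemma 2, for some constant $\kappa\in(0,1)$ and some law $P_1$,
$$P_0=\kappa\operatorname{law}(\xi Y)+(1-\kappa)P_1.$$
We call an observation *active* if it comes from the first component.

Start with $\mathbf 1_{[0,1)}$ and apply the operation $\psi(s)\mapsto\psi(2s)-\psi(2s-1)$ a total of $d+2$ times. The result $\psi$ takes values in $\{0,\pm1\}$ and is orthogonal to all polynomials of degree less than $d+2$. The function
$$\chi(s)=\int|y-s|\psi(y)\,dy$$
is nonzero and supported in $[0,1]$. After a translation and possibly a change of sign, we may assume that $\psi$ and $\chi$ are supported in $[-1,1]$ and that $\chi(0)=\max|\chi|>0$.

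For $v=(a,\beta)\in\mathbb R^{d-1}\times\mathbb R$, put $g_v(x)=x_1-\langle a,x'\rangle-\beta$. For $0<h\le1/16$, let
$$\mathcal U=\{(a,\beta)\in h\mathbb Z^d:\ |a|\le1/8,\ |\beta-1/4|\le1/16\},\qquad\psi_u(x)=\psi(g_u(x)/h).$$
Then $h^{-d}/C\le|\mathcal U|\le Ch^{-d}$. For $u\in\mathcal U$ and $|x'|<1/2$, the slab $|g_u|\le h$ lies within $0<x_1<1/2$.

For $0<\theta\le1/2$, define $P_u$ by changing only the sign of the active observations:
$$\mathbb P(\xi=1\mid Y)=\tfrac12\big(1+\theta\psi_u(Y)\big).$$
Each $P_u$ has mean zero and the same second moment $\sigma^2$ as $P_0$.

**Lemma 3.** *The optimal value of $R_2$ under $P_u$ is at most $\sigma^2-2$. To every pair of centres one can assign a list of at most $C$ elements of $\mathcal U$, containing each $u$ for which the excess risk of that pair under $P_u$ is less than $\theta h^2/C$.*

*Proof.* Put $J_u(\omega,b)=\mathbb E[\psi_u(Y)|\langle Y,\omega\rangle-b|]$. Then
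$$A_{P_u}(\omega,b)=A(b)+\tfrac12\kappa\theta\big[J_u(\omega,b)-J_u(\omega,-b)\big].$$
The vanishing moments of $\psi$ give $J_u(\omega,b)=0$ if $\omega_1=0$ or $|b|\ge1$. If $\omega_1\neq0$, write $\langle x,\omega\rangle-b=\omega_1g_v(x)$, which defines $v=v(\omega,b)$. Integrating first in $x_1$,
$$J_u(\omega,b)=2|\omega_1|h^2\int\chi\big((g_u-g_v)/h\big)\,w(x')\,dx', \tag{19}$$
where $g_u-g_v$ depends only on $x'$.

When $v(\omega,b)=u$, we have $|b|\le1$, $|\omega_1|\ge1/2$ and $J_u(\omega,-b)=0$. Hence
$$\sup\Psi_{P_u}\ge2+\kappa\chi(0)\theta h^2.$$

Now suppose that $|v-u|\ge Eh$, with $E\ge4$. If the slopes of $u$ and $v$ differ by at least $Eh/2$, the set $\{|g_u-g_v|\le h\}$ has $w$-measure at most $C/E$. Otherwise this set misses the support of $w$. In both cases $|J_u(\omega,b)|\le Ch^2/E$.

Fix $E$ large. Then $\Psi_{P_u}(\omega,b)\le2+\frac12\kappa\chi(0)\theta h^2$, unless $u$ is within $Eh$ of $v(\omega,b)$ or $v(\omega,-b)$. These indices form the list, which is empty if $\omega_1=0$. The conclusion follows from (18). ∎

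We now allow general $k$ and $\alpha$. Let $r\ge1$ bound the radius of the support of $P_0$, and put $\mu=(1-\alpha)/(k-1)$. Choose *sites* $0,z_3,\dots,z_k,y_1,\dots,y_J$ at mutual distances at least $4D$, where $D\ge3r$. Define
$$\tilde P_u=\mu P_u+\mu\sum_{i=3}^k\delta_{z_i}+\frac\alpha J\sum_{i=1}^J\delta_{y_i}.$$
Fix $D$ and $J$ so large that
$$\epsilon_0:=\frac{\mu\sigma^2}{(D-r)^2}+\frac{k\alpha}J<\frac\mu{4r^2}.$$

**Lemma 4.** *The list property of Lemma 3 holds for $k$-codebooks and the trimmed excess risk under $\tilde P_u$.*

*Proof.* The optimal trimmed risk is at most $\mu\min R_2\le\mu(\sigma^2-2)$, as is seen by placing centres at the $z_i$ and trimming the $y_i$. Suppose that $R(\mathbf c,\tilde P_u)\le\mu(\sigma^2-1)$. Call a site *served* if a centre lies within $D$ of it. Each centre serves at most one site.

The retained mass at unserved sites is at most $\mu\sigma^2/(D-r)^2$. Thus the retained mass at the $y_i$ is at most $\epsilon_0$. This retained mass equals the mass trimmed from the other sites. Since $2\epsilon_0<\mu$, all of $0,z_3,\dots,z_k$ are served.

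Suppose only one centre served the origin. Its projection onto the ball of radius $r$ would be at least as close to every point of that ball as any centre is. The risk would then be at least $\mu\sigma^2-4r^2\epsilon_0>\mu(\sigma^2-1)$, a contradiction.

So two centres serve the origin and one serves each $z_i$. The trimming removes exactly the $y_i$, and the risk is at least $\mu$ times the risk $R_2$ of those two centres under $P_u$. It follows that, for every codebook,
$$\operatorname{ex}(\mathbf c,\tilde P_u)\ge\mu\min\{1,\mathrm{ex}_2\},$$
where $\mathrm{ex}_2$ is the two-means excess risk of the two centres nearest the origin. Apply Lemma 3 to that pair. ∎

A fixed translation and rescaling place all the $\tilde P_u$ in $\Omega$, and multiply the risks by a constant.

### 4.3 What the summaries reveal

We use the following two results.

**Theorem (Talagrand, 1988).** *If $F$ is convex and $1$-Lipschitz on a Euclidean space, and $\boldsymbol\xi$ is a vector of independent uniform signs, then $\mathbb Ee^{s(F(\boldsymbol\xi)-\mathbb EF(\boldsymbol\xi))}\le e^{Cs^2}$ for all real $s$, with an absolute constant $C$.*

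**Theorem (matrix Chernoff inequality; Tropp, 2015, Theorem 5.1.1).** *If $H_i$ are independent positive semidefinite $N\times N$ matrices with operator norms at most $a$, then $\mathbb E\|\sum H_i\|\le2\|\sum\mathbb EH_i\|+a\log N$.*

The passage from a sub-Gaussian bound to a bound linear in $B$ follows Barnes et al. (2020). Here it is applied to likelihood ratios, whose convexity makes Talagrand's theorem available.

**Lemma 5.** *Let $u$ be uniform on $\mathcal U$ and, given $u$, let the sample come from $\tilde P_u$. Put $p=2+\log n$, and assume that $p\theta\le1$ and $lhp^2\theta^2\le1$. For any one-round method with $B\ge1$ bits, the mutual information $I$ between $u$ and the messages together with the seed satisfies*
$$I\le C\Big[1+M\theta^2h\big(lh^d+\log(1/h)\big)\Big].$$

*Proof. Step 1: the perturbations are nearly orthogonal.* Let $G_{uv}=\mathbb E\psi_u(Y)\psi_v(Y)$, for $u=(a,\beta)$ and $v=(\bar a,\bar\beta)$. Then
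$$G_{uv}=2h\int\phi\big((g_u-g_v)/h\big)w(x')\,dx',\qquad\phi(s)=\int\psi(y)\psi(y-s)\,dy.$$
The function $\phi$ is supported in $[-2,2]$ and has $d+2$ vanishing moments. It is therefore the $(d+2)$-th derivative of a bounded, compactly supported function. Integrating by parts in the direction of $a-\bar a$ gives
$$|G_{uv}|\le Ch(1+|a-\bar a|/h)^{-d-2}.$$
Moreover, $G_{uv}=0$ unless $|\beta-\bar\beta|\le2h+|a-\bar a|/2$. The absolute row sums of $G$ are thus at most $Ch$, so $\|G\|\le Ch$.

For one subsample, let $V$ be the matrix $(\psi_u(Y_i))_{u,i}$, where $i$ runs over its active observations. Each column has squared norm at most $Ch^{1-d}$. The matrix Chernoff inequality gives
$$\mathbb E\|V\|^2\le C\big(lh+h^{1-d}\log(1/h)\big). \tag{20}$$

*Step 2: one message.* Let $\mathcal G$ contain the seed and everything about the observations except the signs of the active ones. Its law does not depend on $u$. Write $\mathbb E_0$ for expectation when the signs are uniform.

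Given $\mathcal G$, the likelihood ratio of one subsample is
$$\rho_u=\prod_i\big(1+\theta\psi_u(Y_i)\xi_i\big).$$
Because $\psi_u$ takes values in $\{0,\pm1\}$, the vector $(\log\rho_u)_u$ is an affine function of $\boldsymbol\xi$, with linear part $\operatorname{artanh}(\theta)V$.

Let $\Theta(s)=e^s$ for $s\le1$ and $\Theta(s)=es$ for $s>1$. This function is convex and $e$-Lipschitz. Put
$$\Xi_u=\Theta(\log\rho_u)-\mathbb E_0[\Theta(\log\rho_u)\mid\mathcal G].$$
For a vector $y$ with nonnegative entries, $\langle y,\Xi\rangle$ extends to a convex function of $\boldsymbol\xi$ with Lipschitz constant at most $C\theta\|V\||y|$. Split a general $y$ into its positive and negative parts. Talagrand's theorem and the Cauchy–Schwarz inequality give
$$\mathbb E_0[e^{\langle y,\Xi\rangle}\mid\mathcal G]\le e^{C\theta^2\|V\|^2|y|^2}.$$

For a value $z$ of the message $Z$ with conditional probability $\pi_z>0$, Jensen's inequality yields
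$$\langle y,\mathbb E_0[\Xi\mid Z=z,\mathcal G]\rangle\le\log(1/\pi_z)+C\theta^2\|V\|^2|y|^2.$$
Optimize over $y$ and average over $z$. The entropy of $Z$ is at most $B\log2$, so
$$\sum_u\mathbb E_0\big(\mathbb E_0[\Xi_u\mid Z,\mathcal G]\big)^2\le C\theta^2B\,\mathbb E\|V\|^2. \tag{21}$$

It remains to remove the truncation. We have $0\le\rho_u-\Theta(\log\rho_u)\le\rho_u\mathbf 1_{\{\rho_u>e\}}$ and $\mathbb P(\psi_u(Y)\ne0)\le4h$. Hence
$$\mathbb E_0[\rho_u^2;\rho_u>e]\le e^{2-p}\mathbb E_0\rho_u^p\le n^{-1}\exp\{4lh(\cosh(p\theta)-1)\}\le e^4/n. \tag{22}$$

The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence. The conditional divergence of the message under $u$ from its law under uniform signs, averaged over $\mathcal G$, is thus at most
$$\mathbb E_0\big(\mathbb E_0[\rho_u-1\mid Z,\mathcal G]\big)^2\le2\,\mathbb E_0\big(\mathbb E_0[\Xi_u\mid Z,\mathcal G]\big)^2+2e^4/n.$$

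*Step 3: all messages.* Given $\mathcal G$ and $u$, the messages are independent, and the same is true under uniform signs. So $I$ is at most the sum of these $m$ divergences, averaged over $u$. The lemma follows from (20), (21) and $|\mathcal U|\ge h^{-d}/C$. ∎

*Proof of Theorem 1(a).* By Fano's inequality, a list of at most $C$ indices computed from the messages and the seed contains $u$ with probability at most
$$\frac{I+\log2}{\log(|\mathcal U|/C)}.$$
If this is at most $1/2$, Lemma 4 shows that the average excess risk is at least $\theta h^2/C$.

Put $\lambda=\min(l,M)$ and $\bar\lambda=\max(l,M)$. For a constant $h_*\le1/16$, choose
$$h=h_*\lambda^{-1/d},\qquad\theta^2=\frac{\lambda^{1/d}}{p^2\bar\lambda}.$$
Both assumptions of Lemma 5 hold. Since $\lambda\bar\lambda=lM$,
$$M\theta^2h\cdot lh^d\le1,\qquad M\theta^2h\log(1/h)\le\frac{h_*}{p^2}\big(\log(1/h_*)+\log n\big)\le2.$$
Thus $I\le C$, with a constant independent of $h_*$. Since $|\mathcal U|\ge h_*^{-d}/C$, a sufficiently small fixed $h_*$ makes the Fano bound at most $1/2$. We obtain
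$$\mathcal E(m,l,B)\ge\frac{\theta h^2}C\ge\frac{\lambda^{-3/(2d)}}{C\sqrt{\bar\lambda}\,\log n}.$$

For the other term, take $h=h_*$ and $\theta=1/(2\sqrt n)$. The information about $u$ in the entire sample is at most $4nh\theta^2\le1$. The same argument gives $\mathcal E(m,l,B)\ge1/(C\sqrt n)$. ∎

## 5 Concluding remarks

We have determined, up to logarithmic factors, the cost of one round of fusion for $k$-means and trimmed $k$-means on a cube, when $mB\ge l$ and $B\ge C\log^2n$.

- In dimension at most three, with $m\ge l$, very short summaries attain the rate of the whole sample. The method in Table 1 needs no uniqueness, separation or density assumption.
- In dimension at least four, with $m\ge l^{3/d}$, the necessary length is $l^{1-3/d}$ up to logarithms. As the dimension grows, this exponent approaches that of sending the subsample itself.
- When $mB<l$ the problem is not completely solved. If $B\ge C\log n$, the solution from a single subsample has excess risk $O(\sqrt{\log n/l})$. This is within a factor $(mB)^{3/(2d)}$, and logarithms, of our lower bound. We do not know the exact rate in this range.
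- The constants depend on $d$, $k$ and $\alpha$, and the logarithmic factors have not been optimized. The final step of Table 1 is an exhaustive search, which takes polynomial time only for fixed $k$ and $d$.
- The lower bound concerns the worst case, in which many clusterings are nearly tied. It does not conflict with the good behaviour of RFM on well separated clusters.
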